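\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\rank}{rank}

\title{On gradient strategic sensors for time fractional diffusion:\\
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the characterization, by Ge, Chen and Kou, of the sensors
that make a Riemann--Liouville diffusion system regionally gradient observable.
As printed, the characterization is false: both implications fail on an
interval. It becomes true once a derivative is moved from one factor of the
criterion to the other. We prove the corrected theorem for every order
$\alpha\in(0,1]$, dimension, observation time and subregion. We also prove the
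printed criterion, unchanged, for the operator that it actually describes.
Both results follow from a short argument that separates the modes of the
output by fractional integration. It uses no adjoint system, Laplace transform
of the output, residues or asymptotic expansion. We then determine when the
initial gradient can be reconstructed, and treat zone, pointwise and filament
sensors.
\end{abstract}

\section{Introduction}

Time fractional diffusion equations describe random walks in which particles
wait for long times between jumps \cite{MK}. Such a process is usually measured
by a few sensors, and the quantity of interest may be only the gradient of its
initial state in a subregion $\omega$. Zerrik and Bourray \cite{ZB} studied this
regional gradient observability problem for normal diffusion. Ge, Chen and Kou
\cite{GCK} took it up for the Riemann--Liouville equation. Their main theorem
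\cite[Section~3]{GCK} characterizes the gradient $\omega$-strategic sensors by a
sequence of matrices, with a rank test in dimension one. The same criterion is
stated for the Caputo equation in \cite[Theorem~16]{ZET}.

Our aim is a simple proof of that theorem. \emph{The statement printed in
\cite{GCK} cannot be proved}, because its conditions are neither sufficient
(Section~\ref{sec:example}) nor necessary (Section~\ref{sec:app}, Case~1). We
therefore prove two repairs of it, with no added hypothesis. One keeps the
definition of observability and corrects the matrices. The other keeps the
matrices and identifies the operator whose injectivity they test.

The difficulty in both is to show that a series of Mittag-Leffler functions
vanishes on a time interval only if all its coefficients vanish. In
\cite{GCK,ZET} the series is reached through a backward adjoint system,
fractional integration by parts and Green's formula. Its terms are then
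separated by an appeal to their positivity, which does not suffice for
coefficients of both signs. The separation property itself is known. Its
standard proof continues the output analytically in time, takes the Laplace
transform, continues again in the transform variable and computes residues; see
Sakamoto and Yamamoto \cite{SY}, and Fujishiro \cite{Fu} for the
Riemann--Liouville kernel. Closest to our proof are the arguments that extract
inverse spectral moments from an expansion with a controlled remainder. This is
done at large times in \cite{SY,LY}, and at the origin of the Laplace variable
by Ashurov and Yamamoto \cite{AY}.

Here the moments come directly from the equation. If an initial state $u$
produces no output, one fractional integration shows that $A^{-1}u$ produces
none and is annihilated by the sensors. The step can then be repeated. I have
not seen this shortcut elsewhere. The final passage from moments to
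coefficients is classical and appears, for instance, in \cite[(3.5)]{AY}.

Section~\ref{sec:prelim} sets out the problem, and Section~\ref{sec:main} proves
the main theorem. Section~\ref{sec:rec} deals with reconstruction, and
Section~\ref{sec:app} with particular sensors.

\section{Problem formulation and preliminaries}\label{sec:prelim}

We first describe the system and recall the assertion of \cite{GCK}, and then
show that it needs to be corrected.

\subsection{Problem formulation}

Let $\Omega\subset\R^n$ be a bounded connected Lipschitz domain. Put
$V=H_0^1(\Omega)$ and $V'=H^{-1}(\Omega)$, with pairing
$\langle\cdot,\cdot\rangle$. For $0<\alpha\le1$ and $b>0$, consider
\begin{equation}\label{eq:system}
\frac{d}{dt}I^{1-\alpha}y(t)=Ay(t)\quad(0<t<b),\qquad
\lim_{t\to0^+}I^{1-\alpha}y(t)=y_0,\qquad z(t)=Cy(t),
\end{equation}
where $I^\beta h(t)=\Gamma(\beta)^{-1}\int_0^t(t-s)^{\beta-1}h(s)\,ds$ and $I^0$
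is the identity. The output comes from $p$ sensors $(D_i,f_i)$, with
$D_i\subseteq\Omega$ and $f_i\in L^2(\Omega)$:
\[
Cv=\big((v,f_i)_{L^2(D_i)}\big)_{1\le i\le p}.
\]

As in \cite[Section~3]{GCK}, $-A$ is uniformly elliptic with Dirichlet boundary
conditions, and $L^2(\Omega)$ has an orthonormal basis of eigenfunctions:
\[
A\xi_{jk}=\lambda_j\xi_{jk}\quad(1\le k\le r_j),\qquad
0>\lambda_1>\lambda_2>\cdots\to-\infty .
\]
We give $V$ the equivalent inner product defined by the form of $-A$. The
functions $|\lambda_j|^{-1/2}\xi_{jk}$ are then an orthonormal basis of $V$, so
\begin{equation}\label{eq:parseval}
\|u\|_{V'}^2=\sum_{j,k}|\lambda_j|^{-1}\langle u,\xi_{jk}\rangle^2
\qquad(u\in V').
\end{equation}
Write $P_ju=\sum_k\langle u,\xi_{jk}\rangle\xi_{jk}$, and put
\[
E(\zeta)=E_{\alpha,\alpha}(\zeta)
=\sum_{m\ge0}\frac{\zeta^m}{\Gamma(\alpha m+\alpha)},\qquad
e_j(t)=t^{\alpha-1}E(\lambda_jt^\alpha).
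\]
The function $E$ is entire, and termwise integration of its power series gives
\begin{equation}\label{eq:volterra}
\lambda_j\,I^\alpha e_j(t)=t^{\alpha-1}\big(E(\lambda_jt^\alpha)-E(0)\big).
\end{equation}

We quote one classical fact, which also underlies the definition of the mild
solution in \cite{GCK}: there is a probability measure $\nu$ on $(0,\infty)$
with $\int\theta^m\,d\nu=m!/\Gamma(1+\alpha m)$ for $m=0,1,\dots$
\cite{Po,MMP}. For $\alpha=1$ it is the unit mass at $1$. Expanding the
exponential shows that $E(\zeta)=\alpha\int\theta e^{\zeta\theta}\,d\nu(\theta)$.
Since $x\theta e^{-x\theta}\le1$, we obtain
\begin{equation}\label{eq:bounds}
|E(\zeta)|\le E(0)\quad(\operatorname{Re}\zeta\le0),\qquad
0\le E(-x)\le 1/x\quad(x>0).
\end{equation}

The mild solution of \eqref{eq:system} is $S_\alpha(t)y_0$ and its output is
$Ky_0$, where
\begin{equation}\label{eq:solution}
S_\alpha(t)u=\sum_je_j(t)P_ju,\qquad (Ku)(t)=CS_\alpha(t)u .
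\end{equation}
By \eqref{eq:bounds}, $0\le e_j(t)\le1/(|\lambda_j|t)$. By \eqref{eq:parseval},
the series therefore converges in $V$ for every $u\in V'$, locally uniformly in
$t>0$, and $\|S_\alpha(t)u\|_V\le\|u\|_{V'}/t$. We regard outputs as continuous
functions on $(0,b)$. Square integrability is not needed; it fails for $e_j$
when $\alpha\le1/2$.

\subsection{Definitions and the printed characterization}

Let $\omega\subseteq\Omega$ have positive measure, and let $p_\omega^*$ denote
extension by zero from $\omega$ to $\Omega$. The adjoint
$\nabla^*=-\operatorname{div}:(L^2(\Omega))^n\to V'$ of the gradient is given by
$\langle\nabla^*g,v\rangle=\int_\Omega g\cdot\nabla v$. From now on
$y=(y_1,\dots,y_n)$ denotes a field in $(L^2(\omega))^n$. With
$\partial_s=\partial/\partial x_s$, set
\[
Ty=K\nabla^*p_\omega^*y=-\sum_{s=1}^nCS_\alpha(\cdot)\,\partial_s\,p_\omega^*y_s,
\qquad
\widetilde Ty=-\sum_{s=1}^nC\,\partial_s\,S_\alpha(\cdot)\,p_\omega^*y_s .
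\]

\begin{defn}[\cite{GCK}]\label{def}
The sensors are \emph{gradient $\omega$-strategic} if $T$ is injective on
$(L^2(\omega))^n$.
\end{defn}

For $j\ge1$ and $1\le s\le n$, define $p\times r_j$ matrices and vectors in
$\R^{r_j}$ by
\begin{align*}
G_j^s&=\big[(\partial_s\xi_{jk},f_i)_{L^2(D_i)}\big]_{i,k},&
y_{js}&=\big((y_s,\xi_{jk})_{L^2(\omega)}\big)_k,\\
M_j&=\big[(\xi_{jk},f_i)_{L^2(D_i)}\big]_{i,k},&
\hat y_{js}&=\big((y_s,\partial_s\xi_{jk})_{L^2(\omega)}\big)_k .
\end{align*}
The first line is from \cite{GCK}. The second differs from it only in the
position of $\partial_s$. The main theorem of \cite{GCK} asserts that the
sensors are gradient $\omega$-strategic if and only if
\begin{equation}\tag{P1}\label{P1}
\Big(\sum_{s=1}^nG_j^sy_{js}=0\ \text{ for all }j\Big)\ \Longrightarrow\ y=0,
\end{equation}
and, when $n=1$, if and only if
\begin{equation}\tag{P2}\label{P2}
p\ge\sup_jr_j\quad\text{and}\quad\rank G_j^1=r_j\ \text{ for all }j .
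\end{equation}
We shall also need the classical rank condition of parabolic observability
\cite{Sa,EP}:
\begin{equation}\tag{R}\label{R}
p\ge\sup_jr_j\quad\text{and}\quad\rank M_j=r_j\ \text{ for all }j .
\end{equation}
In both conditions the bound on $p$ follows from the equalities for the ranks.

\subsection{An example}\label{sec:example}

Let $\Omega=(0,\pi)$ and $A=d^2/dx^2$, so that $r_j=1$ and
$\xi_{j1}=\sqrt{2/\pi}\,\sin jx$. Take one sensor, with $D=\Omega$ and
$f=\sin x+\sin2x$. Then
\[
G_j^1=j\sqrt{2/\pi}\times
\begin{cases}2/(1-j^2),&j\text{ even},\\ 4/(4-j^2),&j\text{ odd}.\end{cases}
\]
These numbers are all nonzero, so \eqref{P1} and \eqref{P2} hold for every
$\omega$. But the sensor sees only two modes:
\[
(Ty)(t)=e_1(t)\int_\omega y\cos x\,dx+2e_2(t)\int_\omega y\cos2x\,dx .
\]
It is thus not gradient $\omega$-strategic for any $\omega$, and the printed
conditions are not sufficient. Since $K$ itself has rank two, a different
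interpretation of $\nabla^*$ would not change this conclusion.

\section{Regional strategic sensors}\label{sec:main}

This section separates the modes of the output and deduces the characterization
of the sensors.

\begin{lem}\label{lem}
If $\sum_j|c_j/\lambda_j|<\infty$ and $\sum_jc_je_j=0$ on $(0,b)$, then every
$c_j$ is zero.
\end{lem}

\begin{proof}
Put $d_j=c_j/\lambda_j$ and $F(\tau)=\sum_jd_jE(\lambda_j\tau)$. By
\eqref{eq:bounds}, this series converges uniformly for
$\operatorname{Re}\tau\ge0$, so $F$ is holomorphic for $\operatorname{Re}\tau>0$
and tends to $0$ as $\tau\to+\infty$.

Apply $I^\alpha$ to the hypothesis. This can be done termwise, because $e_j\ge0$
and $|c_j|I^\alpha e_j(t)\le|d_j|\,t^{\alpha-1}E(0)$ by \eqref{eq:volterra}. The
same identity gives
\[
F(t^\alpha)=F(0)\qquad(0<t<b).
\]
By the identity theorem $F$ is constant, and by its decay the constant is zero.
Hence
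\[
\sum_jd_j=0\qquad\text{and}\qquad\sum_jd_je_j=0 .
\]
In particular $(d_j)$ again satisfies the hypotheses of the lemma. By induction,
$\sum_jd_j\lambda_j^{-m}=0$ for all $m\ge0$. If there were a first nonzero term
$d_J$, dominated convergence would give
\[
0=\sum_{j\ge J}d_j(\lambda_J/\lambda_j)^m\longrightarrow d_J\qquad(m\to\infty),
\]
a contradiction.
\end{proof}

\begin{thm}\label{thm:main}
Let $0<\alpha\le1$ and $b>0$, and let $\omega\subseteq\Omega$ have positive
measure.
\begin{enumerate}
\item[(i)] $Ty=0$ if and only if $\sum_sM_j\hat y_{js}=0$ for all $j$. Thus the
sensors are gradient $\omega$-strategic if and only if
\[
\Big(\sum_{s=1}^nM_j\hat y_{js}=0\ \text{ for all }j\Big)\ \Longrightarrow\ y=0 .
\]
\item[(ii)] $\widetilde Ty=0$ if and only if $\sum_sG_j^sy_{js}=0$ for all $j$.
Thus $\widetilde T$ is injective if and only if \eqref{P1} holds.
\item[(iii)] Let $n=1$. Then \eqref{P2} holds if and only if $\widetilde T$ is
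injective for every $\omega$. Likewise, \eqref{R} holds if and only if, for
every $\omega$, $Ty=0$ forces $p_\omega^*y$ to be constant. In particular,
\eqref{R} makes the sensors gradient $\omega$-strategic whenever
$\Omega\setminus\omega$ has positive measure.
\end{enumerate}
\end{thm}

\begin{proof}
For $\ell,u\in V'$, the Cauchy--Schwarz inequality and \eqref{eq:parseval} give
\[
\sum_j|\langle\ell,P_ju\rangle/\lambda_j|\le\|\ell\|_{V'}\|u\|_{V'} .
\]
The components of $C$ and of $C\partial_s$ belong to $V'$. Lemma~\ref{lem}
therefore applies to each component of the two series
\[
Ku=\sum_je_j\,CP_ju,\qquad
\widetilde Ty=-\sum_je_j\sum_sC\partial_sP_jp_\omega^*y_s .
\]
Since $C\partial_sP_jp_\omega^*y_s=G_j^sy_{js}$, the second series gives (ii).
The first gives
\begin{equation}\label{eq:kernel}
Ku=0\iff CP_ju=0\ \text{ for all }j\qquad(u\in V').
\end{equation}
For $u=\nabla^*p_\omega^*y$ we have
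$\langle u,\xi_{jk}\rangle=\int_\omega y\cdot\nabla\xi_{jk}$, so that
$CP_ju=\sum_sM_j\hat y_{js}$. This is (i).

Let $n=1$. Under \eqref{P2}, $\widetilde Ty=0$ makes all Fourier coefficients of
$p_\omega^*y$ vanish. Under \eqref{R}, $Ty=0$ makes all those of
$(p_\omega^*y)'\in V'$ vanish, so $p_\omega^*y$ is constant. For the converses,
take $\omega=\Omega$ and $\xi=\sum_kw_k\xi_{jk}$ with $w\ne0$. If $G_j^1w=0$,
then $\widetilde T\xi=0$. If $M_jw=0$, a primitive $y$ of $-\xi$ is nonconstant
and satisfies $Ty=K\xi=0$.
\end{proof}

\begin{rem}\label{rem}
1) The proof in \cite{GCK} applies Green's formula to the spatial derivative of
a solution as if that derivative vanished on $\partial\Omega$. In effect it
interchanges $\partial_s$ and $S_\alpha(t)$, which replaces $T$ by
$\widetilde T$. This accounts for the difference between (i) and (ii).

2) If $n\ge2$ and $\omega$ contains a ball $B$, no sensors satisfy
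Definition~\ref{def}: the operator $T$ annihilates
$(\partial_2\varphi,-\partial_1\varphi,0,\dots,0)$ for all
$\varphi\in C_c^\infty(B)$. One then has to restrict the unknown fields, for
example to gradients as in \cite[Section~4]{GCK}. Part (i) describes the whole
kernel of $T$, so its criterion holds on every such subspace.

3) Formula \eqref{eq:kernel} and the assertions about $T$ use only the
boundedness of $C:V\to\R^p$, where $M_j$ has columns $C\xi_{jk}$. They therefore
also cover pointwise sensors for $n=1$ and, by the trace theorem, sensors on a
segment for $n=2$. The same is true of the next section.
\end{rem}

\section{Regional gradient reconstruction}\label{sec:rec}

Definition~\ref{def} concerns fields that vanish outside $\omega$. We now let
$y_0\in V$ be unknown on all of $\Omega$ and seek $\nabla y_0|_\omega$. For this
problem a rank test can be exact on a fixed subregion. Following the Hilbert
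uniqueness method \cite{Li}, given $z=Ky_0$ we look for $v\in V$ such that
\begin{equation}\label{eq:hum}
\int_0^bt^2\,(Kv)(t)\cdot(Kw)(t)\,dt=\int_0^bt^2\,z(t)\cdot(Kw)(t)\,dt
\qquad\text{for all }w\in V .
\end{equation}
The weight $t^2$, used similarly in \cite{Fu}, makes the integrals finite for
every $\alpha$.

\begin{thm}\label{thm:rec}
The output determines $\nabla y_0|_\omega$ for every $y_0\in V$ if and only if
each eigenfunction $\xi$ with $C\xi=0$ satisfies $\nabla\xi=0$ a.e.\ in
$\omega$. In that case \eqref{eq:hum} is solvable, and all its solutions satisfy
$\nabla v=\nabla y_0$ a.e.\ in $\omega$. Condition \eqref{R} is always
sufficient for this. For $A=\Delta$ it is also necessary, whatever $n$ and
$\omega$ are.
\end{thm}

\begin{proof}
An eigenfunction with $C\xi=0$ has the same output as the zero state, which
proves necessity. Conversely, assume the condition on eigenfunctions, and let
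$u\in V$ satisfy $Ku=0$. By \eqref{eq:kernel}, $CP_ju=0$, and so $\nabla P_ju=0$
in $\omega$ for all $j$. Since $u=\sum_jP_ju$ in $V$, we get $\nabla u=0$ in
$\omega$.

Equation \eqref{eq:hum} has the solution $y_0$. For any solution $v$, the choice
$w=v-y_0$ gives $K(v-y_0)=0$, and hence $\nabla v=\nabla y_0$ in $\omega$.

Finally, \eqref{R} says that $C$ annihilates no eigenfunction. For $A=\Delta$,
eigenfunctions are nonconstant and real analytic in the connected set $\Omega$,
so their gradients cannot vanish on a set of positive measure.
\end{proof}

\section{Applications}\label{sec:app}

Let $A=\Delta$. In the first two cases $\Omega=(0,\pi)$, and
Theorem~\ref{thm:main}(i) reads
\begin{equation}\label{eq:interval}
Ty=0\iff\int_\omega y\cos jx\,dx=0\ \text{ for every $j\ge1$ with }M_j\ne0 .
\end{equation}

\medskip\noindent\textbf{Case 1. Zone sensors.}
Take $D=\Omega$, $f=1$ and $\omega=(0,\pi/2)$. Then $M_j\ne0$ exactly for odd
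$j$. The functions $\cos jx$ with $j$ odd form an orthogonal basis of
$L^2(0,\pi/2)$, so the sensor is gradient $\omega$-strategic. However,
$G_j^1=\int_0^\pi\xi_{j1}'\,dx=0$ for every $j$. Thus neither \eqref{P1} nor
\eqref{P2} is necessary. Condition \eqref{R} fails here too, so it is not
necessary for Definition~\ref{def} on a fixed subregion.

\medskip\noindent\textbf{Case 2. Pointwise sensors.}
Take $Cv=v(\sigma)$ and $\omega=(0,d)$, with $\sigma,d\in(0,\pi)$. Here
$M_j=\sqrt{2/\pi}\,\sin j\sigma$. If $\sigma/\pi$ is irrational, then \eqref{R}
holds and the sensor is gradient $\omega$-strategic. Otherwise, let $q$ be the
denominator of $\sigma/\pi$ in lowest terms. By \eqref{eq:interval}, $Ty=0$ if
and only if $p_\omega^*y$ is the restriction of an even $2\pi/q$-periodic
function. Such a function is determined by its values on $(\pi-\pi/q,\pi)$, and
these values can be chosen freely. Hence the sensor is gradient
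$\omega$-strategic exactly when $d\le\pi-\pi/q$.

\medskip\noindent\textbf{Case 3. Filament sensors.}
Let $\Omega=(0,1)^2$. The eigenvalues $-(k^2+l^2)\pi^2$, $k,l\ge1$, are treated
as simple in \cite[Section~5]{GCK}, but their multiplicities are unbounded.
Indeed, by Jacobi's two-square formula, $k^2+l^2=5^m$ has $m+1$ solutions in
positive integers when $m$ is odd. Thus \eqref{R} fails for every $p$. By
Theorem~\ref{thm:rec}, no finite family of filament or zone sensors determines
the gradient of an arbitrary initial state on any subregion of the square.

\section{Conclusions}

The criterion printed in \cite{GCK} tests the injectivity of $\widetilde T$,
whereas regional gradient observability is the injectivity of $T$. Moving one
derivative gives the correct criterion, which depends on neither $\alpha$ nor
$b$. Both criteria follow from the eigenfunction expansion and Lemma~\ref{lem},
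whose proof uses only the integral form of the equation, the bounds
\eqref{eq:bounds} and the identity theorem.

\begin{thebibliography}{99}

\bibitem{AY} R.~Ashurov and M.~Yamamoto, Uniqueness in determining the temporal
source factor and the fractional order with an unknown initial value,
arXiv:2609.30794 (2026).

\bibitem{EP} A.~El Jai and A.~J.~Pritchard, \emph{Sensors and Controls in the
Analysis of Distributed Systems}, Ellis Horwood, 1988.

\bibitem{Fu} K.~Fujishiro, Approximate controllability for fractional diffusion
equations by Dirichlet boundary control, arXiv:1404.0207 (2014).

\bibitem{GCK} F.~Ge, Y.~Chen and C.~Kou, On the regional gradient observability
of time fractional diffusion processes, \emph{Automatica} 74 (2016), 1--9;
arXiv:1608.02371. References here are to the arXiv text.

\bibitem{Li} J.-L.~Lions, Exact controllability, stabilization and perturbations
for distributed systems, \emph{SIAM Rev.} 30 (1988), 1--68.

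\bibitem{LY} Y.~Liu and M.~Yamamoto, Uniqueness of inverse source problems for
time-fractional diffusion equations with singular functions in time,
arXiv:2209.04122 (2022).

\bibitem{MMP} F.~Mainardi, A.~Mura and G.~Pagnini, The M-Wright function in
time-fractional diffusion processes: a tutorial survey, \emph{Int. J. Differ.
Equ.} (2010), Article 104505.

\bibitem{MK} R.~Metzler and J.~Klafter, The random walk's guide to anomalous
diffusion: a fractional dynamics approach, \emph{Phys. Rep.} 339 (2000), 1--77.

\bibitem{Po} H.~Pollard, The completely monotonic character of the
Mittag-Leffler function $E_a(-x)$, \emph{Bull. Amer. Math. Soc.} 54 (1948),
1115--1116.

\bibitem{SY} K.~Sakamoto and M.~Yamamoto, Initial value/boundary value problems
for fractional diffusion-wave equations and applications to some inverse
problems, \emph{J. Math. Anal. Appl.} 382 (2011), 426--447.

\bibitem{Sa} Y.~Sakawa, Observability and related problems for partial
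differential equations of parabolic type, \emph{SIAM J. Control} 13 (1975),
14--27.

\bibitem{ZB} E.~Zerrik and H.~Bourray, Gradient observability for diffusion
systems, \emph{Int. J. Appl. Math. Comput. Sci.} 13 (2003), 139--150.

\bibitem{ZET} K.~Zguaid, F.-Z.~El Alaoui and D.~F.~M.~Torres, Regional gradient
observability for fractional differential equations with Caputo time-fractional
derivatives, \emph{Int. J. Dyn. Control} (2023); arXiv:2301.00238.

\end{thebibliography}
\end{document}
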